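# An Approximation Scheme for the Multimode Covering Location Problem in the Euclidean Plane with a Fixed Number of Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multimode Covering Location Problem asks for the placement of facilities of several types, or modes, that compete for the same candidate sites. We study it in the Euclidean plane, where each mode has its own service radius and a limit on its number of facilities. For every fixed number of modes we give a deterministic polynomial-time approximation scheme. Radii, weights, facility limits and site capacities are arbitrary, and no constraint is violated.

The scheme also handles site opening costs and any nonnegative monotone utility of a fixed number of coverage criteria. It therefore applies to planar tandem, backup and expected covering models, the last with a fixed busy probability.

Two negative results complete the picture. If the number of modes is part of the input, the problem is APX-hard even on a line. With only two modes, exchanges of any bounded size can stop at 2/3 of the optimum.

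## 1 Introduction.

In the *Maximal Covering Location Problem* (*MCLP*) of Church and ReVelle [8], a limited number of facilities must bring as much demand as possible within a service distance. Colombo, Cordone and Lulli [9] introduced the *Multimode Covering Location Problem* (*MM-CLP*), in which each mode has its own demand and each site hosts only a few modes. They analysed two greedy algorithms, developed a search based on cyclic exchanges, and reported that the problem is much harder to solve than the *MCLP*.

For arbitrary coverage matrices, the approximation ratio does not reflect this difference. Dependent rounding [14] of the linear relaxation gives $1-1/e$, and no better constant is possible even for one mode unless $\mathcal P=\mathcal{NP}$ [13]. In location problems, however, coverage comes from distances. For one mode in the plane, Chaplick et al. [7] showed that exchanges of bounded size give a polynomial-time approximation scheme (PTAS), building on Mustafa and Ray [21]. Recent work on geometric maximum coverage with one facility type includes [4]. To our knowledge, no PTAS was known for two or more modes competing for sites.

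In this paper we show that the *MM-CLP* in the Euclidean plane has a PTAS for every fixed number of modes. We also show that the competition for sites is a real obstacle. It defeats all bounded exchanges with two modes, and it causes APX-hardness when the number of modes is unbounded. The scheme does not use submodularity, so it extends to several classical models [2, 10, 18, 22].

The closest earlier technique is the PTAS of Li and Jin [20] for weighted unit disk cover, which runs dynamic programs along the boundary of a union of equal disks. Simultaneous sweeps were used for unit squares in [6, 12]. With several modes, each boundary prescribes its own order of visiting the shared sites, and these orders may conflict. Our main step shows that they can be reconciled after a small fraction of the sites changes mode.

We also borrow shifted and nested grids [11, 17], dynamic programming over regions of bounded complexity [1] and over neighborhoods across a cut [5], the sampling behind ε-nets [16], and an ordering argument for disjoint segments [15].

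Section 2 defines the model, states the results and proves the negative ones. Section 3 describes the algorithm and constructs a near-optimal solution. Section 4 proves that this solution lies in the search space of the algorithm. Section 5 concludes.

## 2 Mathematical model.

Let $I$ and $J$ be finite sets of rational points of the plane, the demand centers and the sites. Put $V=I\cup J$ and $n=|V|$, and let $D(p,r)$ be the closed disk with center $p$ and radius $r$.

In the *planar MM-CLP*, each mode $m\in M$ has a radius $r_m>0$, a limit $K_m$ and weights $w_{im}\ge0$. Each site has a capacity $b_j\ge1$. We choose sets $S_m\subseteq J$ so as to solve

$$\max\ \sum_{m\in M}\ \sum_{i\in I:\ S_m\cap D(i,r_m)\neq\emptyset} w_{im}$$

subject to $|S_m|\le K_m$ for all $m$, and $|\{m: j\in S_m\}|\le b_j$ for all $j$. This is the model of [9], with distance-based coverage and the facility limits in inequality form.

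We work with a more general *planar covering model*. It has at most $q$ modes and $q$ *criteria* $c=1,\dots,q$. Criterion $c$ has a mode $m(c)$ and a radius $r_c$, with $r_1\ge\dots\ge r_q>0$. It is *met* at $i$ if $S_{m(c)}\cap D(i,r_c)\ne\emptyset$. The objective is

$$\max\ \sum_{i\in I} g_i(\{c: c\text{ is met at } i\}),$$

where each $g_i$ is a nonnegative monotone set function given by a table. The constraints are the following.

1. The modes placed at $j$ form a member of a family $\mathcal F_j\subseteq 2^M$ that is closed under subsets and **contains every single mode**.
2. The vector $(|S_m|)_{m\in M}$ lies in a down-closed set $\mathcal K\subseteq \mathbb N^M$ with a polynomial-time membership test.
3. The opening costs $f_j\ge 0$ of the sites used sum to at most $f_{\max}$.

The planar *MM-CLP* is a special case. So is the planar FLEET model [22], in which a center counts only if two kinds of equipment reach it. So are gradual and variable radius covering [2] with a fixed number of distinct radii.

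### 2.1 Complexity and approximation properties

**Theorem 1** *For every fixed $q$ and $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm finds a feasible solution of the planar covering model with value at least $1-\varepsilon$ times the optimum. In particular, the planar MM-CLP has a PTAS for every fixed number of modes.*

The proof occupies Sections 3 and 4.

**Corollary 1** *Fix also an integer $k$. Theorem 1 remains true if each $g_i$ is a nonnegative nondecreasing function of the numbers $\min\{k,|S_{m(c)}\cap D(i,r_c)|\}$, $c=1,\dots,q$.*

**Proof.** Replace each mode and its criteria by $\Lambda=\lceil qk^2/\varepsilon\rceil$ copies. A site may host at most one copy of each mode, subject to $\mathcal F_j$, and facility counts are summed over copies. Evaluate $g_i$ at the numbers of copies of each criterion that are met, capped at $k$. Forgetting the copy labels preserves feasibility and does not decrease the value.

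Conversely, label the facilities of an optimal solution independently at random. For a center $i$, fix for each criterion the at most $k$ facilities that it counts. With probability at least $1-qk^2/\Lambda$, the labels are distinct within each criterion. The new optimum is thus at least $1-\varepsilon$ times the old one, and Theorem 1 applies. ■

The case $k=2$ includes the backup objective of [18]. The expected covering utility $w_i(1-p^{t})$ of [10], with $t$ covering vehicles and fixed $p<1$, loses at most a fraction $p^k$ when $t$ is capped at $k$. To let vehicles share a site, allow every set of copies in the proof.

**Theorem 2** *If the number of modes is part of the input, the planar MM-CLP is APX-hard, even with all points on a line, $r_m=1$, $b_j=1$ and $K_m\le2$.*

**Proof.** MAX-3SAT is APX-hard when every clause has three literals and every literal occurs exactly twice [3]. Given $N$ variables, put sites at $2,4,\dots,8N$. Each variable owns four consecutive sites $s_1,\dots,s_4$. Sites $s_1,s_3$ stand for its positive occurrences and $s_2,s_4$ for its negative ones.

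Each variable has a mode with $K_m=2$. It has weight 4 at the three midpoints between its sites, and weight 2 at $s_1$ and at $s_4$. It earns 14 with $\{s_1,s_3\}$ or $\{s_2,s_4\}$, and at most 12 otherwise. Each clause has a mode with $K_m=1$ and weight 1 at the sites of its three occurrences.

An assignment satisfying $\sigma$ clauses gives value $14N+\sigma$: each variable mode occupies the sites of its false literal. Conversely, take any solution. If a variable mode earns 14, make the literal that it occupies false. Otherwise set the variable arbitrarily, which spoils at most two of the clauses that earn their unit. The value is therefore at most $14N+\sigma$, where $\sigma$ clauses are satisfied. At least $2N/3$ clauses can always be satisfied, so a ratio $1-\varepsilon$ here gives a ratio $1-22\varepsilon$ for MAX-3SAT. ■

**Theorem 3** *For every $k$, some planar instance with two modes, $r_m=1$ and $b_j=1$ has a solution of value 2/3 of the optimum that no change at $k$ or fewer sites improves.*

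**Proof.** Let $N=2k$. Put a hub site at $(0,1)$ and leaf sites at $(t/N,0)$ for $t=1,\dots,N$. The center $(t/N,1)$ has weight 1 in both modes and is reached only by the hub and leaf $t$. The center $(t/N,-1)$ has weight 1 in mode 2 alone and is reached only by leaf $t$.

Giving the hub mode 1 and the leaves mode 2 earns the total weight $3N$. The opposite choice earns $2N$. From the latter, no change that keeps the hub in mode 2 earns more than $2N$. A change at the hub and at most $k$ leaves earns at most $N+2k=2N$.

Add a distant copy with the modes interchanged, and set $K_1=K_2=N+1$. ■

A cyclic exchange of [9] involves at most $|M|+1$ sites, so Theorem 3 applies to that neighborhood.

## 3 An Approximation Scheme

From now on, *bounded* means bounded by a computable function of $q$ and $\varepsilon$.

### 3.1 The dynamic program

A subset of $V$ or of $I$ is *$w$-simple* if it is cut out by a Boolean combination of at most $w$ half-planes and disks $D(j,r_c)$, $j\in J$. For fixed $w$, these subsets can be listed in polynomial time.

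**Definition 1** A *service plan* is a feasible solution together with sets $Z(j,c)\subseteq I\cap D(j,r_c)$ for $j\in S_{m(c)}$. Its value is $\sum_i g_i(\{c: i\in\bigcup_j Z(j,c)\})$. For $P\subseteq V$, its *interface* is

$$A_c(P)=\{i:\ i\in Z(j,c)\text{ for some } j \text{ such that exactly one of } i,j \text{ is in } P\}.$$

The plan has *width* at most $w$ if, in some ordering of $V$, every prefix $P$ and all the sets $A_c(P)$ are $w$-simple.

**Theorem 4** *Every instance has a service plan of bounded width whose value is at least $1-\varepsilon$ times the optimum.*

Algorithm *Sweep* (Figure 1) searches all such plans. In a state, $A_c\setminus P$ lists centers already covered for criterion $c$, and $A_c\cap P$ lists centers to which coverage is still owed.

> **Algorithm** *Sweep*$(w)$
>
> Create a node $(P,A,k,y)$ for all $w$-simple sets $P\subseteq V$ and $A_1,\dots,A_q\subseteq I$, all count vectors $k$ and all utility totals $y$.
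>
> **For** each node, each $v\notin P$ and each $F\in\mathcal F_v$ (with $F=\emptyset$ if $v\notin J$):
>
> - let $P'=P\cup\{v\}$;
> - let $E_c=I\cap D(v,r_c)$ if $m(c)\in F$, and $E_c=\emptyset$ otherwise;
> - add an arc to every node $(P',A',k+\mathbf 1_F,y')$ such that, for all $c$,
> $$A'_c\setminus P'\subseteq A_c\cup E_c,\qquad A_c\cap P\subseteq A'_c\cup E_c, \tag{1}$$
> and $y'=y+g_v(\{c: v\in A_c\cup A'_c\cup E_c\})$, with $g_v=0$ if $v\notin I$;
> - give the arc length $f_v$ if $F\ne\emptyset$, and length 0 otherwise.
>
> **Return** the facilities on a path of length at most $f_{\max}$ from $(\emptyset,\emptyset,0,0)$ to a node $(V,\emptyset,k,y)$ with $k\in\mathcal K$ and $y$ maximum.

Figure 1: Pseudocode of Algorithm *Sweep*.

**Lemma 1** *If the utilities are polynomially bounded integers, Sweep$(w)$ runs in polynomial time for fixed $w$ and $q$. It returns a feasible solution worth at least as much as every plan of width at most $w$.*

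**Proof.** The graph has polynomial size, and shortest paths find the answer. Each site is decided once, so the solution is feasible.

By the first inclusion in (1), each center of $A_c\setminus P$ is covered by an earlier facility. By the second, a center of $A_c\cap P$ stays in the set until a facility covers it, and the sets end empty. Hence the solution is worth at least $y$.

Conversely, the prefixes and interfaces of a plan satisfy (1). If $v\in Z(j,c)$, then $v$ lies in $A_c$, $E_c$ or $A'_c$ according to whether $j$ precedes, equals or follows $v$. The plan therefore gives a path with $y$ at least its value. ■

**Proof of Theorem 1, given Theorem 4.** Try every table entry as the largest utility $G$ earned by one center in an optimal solution. Cap the utilities at $G$ and round them down to multiples of $\varepsilon G/n$. For the correct guess, this loses at most $\varepsilon$ times the optimum. After scaling, Lemma 1 and Theorem 4 give the ratio $(1-\varepsilon)^2$. Replace $\varepsilon$ by $\varepsilon/2$. ■

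The rest of the paper proves Theorem 4. All random choices below belong to the analysis only.

### 3.2 A near-optimal plan

Let $\delta=\varepsilon/(3q)$ and let $L\ge36/\delta$ be a power of two. Choose an integer $T$ with $(1-\delta/q)^T\le\delta$. Put $\Delta=(2L+2)^2$ and $H=\lceil q\Delta/\delta\rceil$. Fix an optimal solution $S^*$, and let $U$ be the set of sites that it uses.

Fix a criterion $c$, and divide the plane into square *tiles* of side $r_c/L$. A *deep region* is an intersection of $T$ disks of radius $r_c$ centered at distinct sites of $U$. A *piece* is a nonempty set of centers in one tile, together with one of two certificates:

- a site of $S^*_{m(c)}$ whose disk contains the set (an *own piece*, of cost 1);
- a deep region containing the set (a *deep piece*, of cost $H$).

Let $\Pi_c$ be a cheapest family of pieces that covers all centers at which $S^*$ meets $c$.

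**Lemma 2** *The family $\Pi_c$ has at most $\Delta|S^*_{m(c)}|/H$ deep pieces. The union of any three deep regions contains at most $3\Delta H$ pieces of $\Pi_c$.*

**Proof.** A disk meets at most $\Delta$ tiles. Own pieces alone thus give a cover of cost at most $\Delta|S^*_{m(c)}|$. All pieces inside three deep regions can be replaced by at most $3\Delta$ deep pieces, of total cost at most $3\Delta H$. ■

Three random steps now give most pieces a *server*, that is, a site with a facility of mode $m(c)$ that covers the whole piece.

**Step 1: changing modes.** Release each site of $U$ independently with probability $\delta$. Close its facilities and reserve it for a uniformly random mode.

An own piece keeps its site as server unless that site is released. A deep piece of $\Pi_c$ looks among its $T$ sites for one reserved for $m(c)$. If there is one, a facility of mode $m(c)$ is opened there and serves the piece. Each piece is lost with probability at most $\delta$.

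**Step 2: restoring the counts.** By Lemma 2, mode $m$ now has at most $(1+\delta)|S^*_m|$ facilities. If it has more than $|S^*_m|$, keep a uniformly random subset of that size. Each piece loses its server with probability at most $\delta$.

The solution is now feasible. It uses only sites of $U$, no count has increased, and each released site hosts at most one mode.

**Step 3: grids.** Rotate the coordinate axes uniformly at random. Let $R_c$ be the power of two with $r_c\le R_c<2r_c$, and put $s_c=R_c/L$. Choose a common random origin, uniform in a square of side $LR_1$. From it, draw grids of half-open *$c$-cells* of side $LR_c$ and *$c$-squares* of side $s_c$. The cells are nested as $c$ increases, and each $c$-cell consists of $L^4$ $c$-squares.

Fix a center $i$ in each remaining piece, and let $j$ be its server. The piece is *short* if $|i-j|\le r_c/2$, and *long* otherwise. Discard it in two cases.

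- The disk $D(j,r_c)$ is not inside one $c$-cell. This has probability at most $4/L$.
- The piece is long and a coordinate of $i-j$ has absolute value at most $4s_c$. This has probability at most $32/L$, since $\Pr(|\cos\theta|\le t)\le t$ for a uniform angle $\theta$.

Altogether, a piece survives with probability at least $1-3\delta$. A center keeps its optimal utility if at most $q$ specified pieces survive. We can therefore fix an outcome in which the surviving pieces account for at least $1-\varepsilon$ times the optimum.

**The service sets.** Let $A$ be a $c$-square in the $c$-cell $Q$. If $A$ contains servers of surviving short pieces of $\Pi_c$, choose one such server $j$ as the *anchor* of $A$, and let it serve $I\cap Q\cap D(j,r_c)$. This set contains all those pieces, since $r_c/2+2\sqrt2\,s_c\le r_c$.

The *northwest window* of $A$ consists of the points of $Q$ that lie at least $s_c$ to the left of, and at least $s_c$ above, every point of $A$. The other three windows are defined likewise. Every surviving long piece of $\Pi_c$ with server in $A$ lies in one window.

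For each window $W$, choose an inclusion-minimal set of the servers of these pieces whose disks still cover all these pieces in $W$. If it is nonempty, we call this set a *ladder* of *level* $c$. Each of its sites $a_i$ serves

$$Z_i=I\cap W\cap D(a_i,r_c).$$

Two properties will be used.

- By minimality, $Z_i$ contains a *tip* $z_i$ that is covered by no other site of the ladder. The segment $e_i=a_iz_i$ is called a *rung*.
- The set $Z_i$ contains a piece of $\Pi_c$ whose server is $a_i$. These pieces are distinct for distinct $i$.

Let $Z(j,c)$ be the union of the sets that $j$ serves for criterion $c$. The resulting plan has the value required by Theorem 4. It remains to bound its width.

### 3.3 Ladders and tracks

Write $p\prec p'$ if both coordinates of $p$ are strictly smaller than those of $p'$, and $p\preceq p'$ if both are weakly smaller. Ladders in northwest or southeast windows have *class 1*. Their rungs have negative slope. The other ladders have *class 2*. We state everything for class 1; a reflection gives class 2. Within a ladder of level $c$, we write $D(a)$ for $D(a,r_c)$.

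**Lemma 3** *Let $W$ be a northwest or southeast window of $A$. Let $a,a'\in A$ and $u,u'\in W$, with $u\in D(a)\setminus D(a')$ and $u'\in D(a')\setminus D(a)$. Then the segments $aa'$ and $uu'$ have slopes in $[1/(L+1),L+1]$. Moreover, $a\prec a'$ if and only if $u\prec u'$.*

**Proof.** The bisector of $a,a'$ meets $uu'$, and the bisector of $u,u'$ meets $aa'$. So each of the two segments is perpendicular to a vector from a point of $A$ to a point of $uu'$. The coordinates of such a vector have opposite signs and absolute values between $s_c$ and $r_c+s_c\le(L+1)s_c$. This gives the slopes.

The inequalities $|u-a|<|u-a'|$ and $|u'-a'|<|u'-a|$ give $(u'-u)\cdot(a'-a)>0$, which proves the last claim. ■

We can thus number a ladder so that $a_1\prec a_2\prec\cdots$ and $z_1\prec z_2\prec\cdots$. Lemma 3 also gives

$$v\in Z_i\setminus Z_k\ \Longrightarrow\ v\prec z_k\ \text{ if } i<k,\quad\text{and}\quad z_k\prec v\ \text{ if } i>k. \tag{2}$$

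Every point of $e_i$ is closer to $a_i$ than to any other site of the ladder. In particular, the rungs of a ladder are disjoint.

**Lemma 4** *Let $h<i<k$, and let $x$ be a point. Suppose that a segment $e$ of negative slope meets $e_h$ and $e_k$ at points $p_h$ and $p_k$, with $|p_h-x|\le|p_h-a_h|$ and $|p_k-x|\le|p_k-a_k|$. Then $Z_i\subseteq D(a_h)\cup D(a_k)\cup D(x)$.*

**Proof.** Let $v\in Z_i$ lie outside the first two disks. By (2), $z_h\prec v\prec z_k$. Also $a_h\prec a_i\prec a_k$. Taking convex combinations, we find points $y,y'$ of the segment $a_iv$ with $p_h\prec y$ and $y'\prec p_k$. These points lie on opposite sides of the line through $e$, so $a_iv$ meets that line at a point $p$.

The affine function $\beta(u)=|u-a_i|^2-|u-a_k|^2$ increases strictly along $\prec$. It is negative on $a_iv$ and positive on $e_k$. Hence $\beta(p)<0$ and $\beta(p_h)<\beta(y)<0<\beta(p_k)$, so $p_k$ is not between $p$ and $p_h$. Symmetrically, $p_h$ is not between $p$ and $p_k$. Thus $p$ is between $p_h$ and $p_k$.

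Both $p_h$ and $p_k$ are closer to $x$ than to $a_i$, and therefore so is $p$. It follows that

$$|v-x|\le|v-p|+|p-x|<|v-a_i|\le r_c. \qquad\blacksquare$$

A *track* is a concatenation of ladders of one class and one level, in which all points of the cell of each ladder precede, under $\prec$, all points of the cell of the next. Its sites form a chain under $\prec$, and so do its tips. Its rungs are disjoint.

**Lemma 5** *For every $N$ there is $C=C(N,q,\varepsilon)$ with the following property. Given $C$ rungs from each of two tracks of the same class, fewer than $C^2/N^2$ of the pairs intersect.*

**Proof.** For each intersecting pair, choose a common point. We say that the rung whose site is nearer to this point *beats* the other, breaking ties arbitrarily. Let $t=2T+3\Delta H+1$.

We use the Kővári–Sós–Turán theorem [19]: a bipartite graph with $C$ vertices on each side and no $K_{t,t}$ has $O_t(C^{2-1/t})$ edges. If the lemma fails for large $C$, there are therefore $t$ rungs of one track that each beat the same $t$ rungs of the other.

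The beaten rungs lie in one ladder, because a segment of negative slope cannot contain two points $p\prec p'$. Let $c$ be its level. Form three deep regions for $c$, using the first $T$ beaten sites, the last $T$ beaten sites, and $T$ of the beating sites.

Let $a_i$ be one of the other $3\Delta H+1$ beaten sites. A center of $Z_i$ outside the first two regions misses an earlier disk and a later disk. By Lemma 4 it lies in the third region. So the three regions contain $3\Delta H+1$ pieces of $\Pi_c$, which contradicts Lemma 2. ■

## 4 Ordering the Points

In this section, a subset of a finite set $Y$ has *complexity* at most $w$ if it is cut out by a Boolean combination of at most $w$ half-planes parallel to the rotated axes. A subset $P\subseteq Y$ *splits* a cell if the cell meets both $P$ and $Y\setminus P$. It splits a rung if one endpoint is in $P$ and the other is in $Y\setminus P$.

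**Definition 2** A *$w$-sweep* of $Y$, for given rungs and cells, is an ordering of $Y$ in which every prefix has complexity at most $w$ and splits at most $w$ of them. It *separates* a family of tracks if one prefix contains all but at most $w$ of their class 1 endpoints in $Y$, and at most $w$ of their class 2 endpoints.

### 4.1 A bounded number of tracks

For two segments, write $e\to e'$ if some endpoint of $e$ is $\preceq$ some endpoint of $e'$. The next lemma adapts the translation order of Guibas and Yao [15].

**Lemma 6** *Among pairwise disjoint segments of negative slope, the relation $\to$ between distinct segments has no cycle.*

**Proof.** It suffices to find, in any finite nonempty family, a segment $e$ such that no point of another segment is $\preceq$ a point of $e$.

Call a segment *free* if no point of another segment is $\preceq$ its left endpoint. The segment with the lexicographically smallest left endpoint is free. Let $e$ be a free segment whose left endpoint $u$ is furthest to the right.

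Suppose that some point of another segment is $\preceq$ a point of $e$. Let $y$ be the lexicographically smallest such point, lying on $e'$. Since $e$ is free, $y$ is strictly to the right of $u$. By disjointness, $y$ is strictly below $e$ on its vertical line. Hence $y$ is the left endpoint of $e'$, as otherwise we could move left along $e'$.

No point of $e$ is $\preceq y$. By the choice of $y$, no point of a third segment is either. So $e'$ is free, which contradicts the choice of $e$. ■

**Lemma 7** *For every $N$ there is $w=w(N,q,\varepsilon)$ such that, given at most $N$ tracks, every finite set $Y$ has a $w$-sweep for their rungs that separates them.*

**Proof.** Assume first that all tracks have class 1. Let $e_{\ell,1},\dots,e_{\ell,n_\ell}$ be the rungs of track $\ell$, and take $C$ from Lemma 5.

For a vector $k$ with $0\le k_\ell\le n_\ell$, let $P(k)$ be the set of points that are $\preceq$ an endpoint of some $e_{\ell,k_\ell}$ with $k_\ell\geq 1$. It is a union of at most $2N$ quadrants. Call $k$ *good* if no existing rung $e_{\ell,k_\ell+C}$ has an endpoint in $P(k)$. Later rungs then have no endpoint in $P(k)$ either. The zero vector is good.

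We claim that, while some track is unfinished, some coordinate of a good vector can be increased by one so that it stays good. Suppose not. For every unfinished track $\ell'$, advancing $\ell'$ then violates the condition for some track $\ell$.

We have $\ell\ne\ell'$. Otherwise $e_{\ell,k_\ell+C+1}\to e_{\ell,k_\ell+1}\to e_{\ell,k_\ell+C+1}$, contrary to Lemma 6. Thus

$$e_{\ell,k_\ell+C}\to e_{\ell',k_{\ell'}+1}. \tag{3}$$

In particular, $\ell$ is unfinished. Following these dependencies gives a cycle of distinct tracks, each with at least $C$ rungs left.

Choose uniformly and independently one of the next $C$ rungs of each track on the cycle. Since sites and tips increase along a track, (3) makes the chosen rungs a cycle under $\to$. By Lemma 6, two of them always intersect. By Lemma 5, this has probability less than one. The claim follows.

We obtain an increasing sequence of sets $P(k)$. List the points of $Y$ in each successive difference lexicographically, and finally list the remaining points in the same way. Each prefix has complexity $O(N)$. It can split only rungs with $k_\ell<\text{index}\le k_\ell+C$, and so it splits at most $NC$ rungs.

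Now allow both classes. Let $\Gamma$ be the site chain or tip chain of a class 1 track, and let $\Gamma'$ be such a chain of class 2. Extend them to the graphs of an increasing and a decreasing continuous bijection of $\mathbb R$. These graphs cross at a point $o$.

The set $X(\Gamma,\Gamma')=\{p:p\prec o\text{ or }o\prec p\}$ avoids $\Gamma'$ and contains $\Gamma\setminus\{o\}$. Hence

$$\Omega=\bigcup_\Gamma\bigcap_{\Gamma'}X(\Gamma,\Gamma')$$

contains no class 2 endpoint and misses only $O(N^2)$ class 1 endpoints. It is defined by $O(N^2)$ half-planes. List $Y\cap\Omega$ in the order obtained for class 1, and then $Y\setminus\Omega$ in the order obtained for class 2. This is the required sweep. ■

### 4.2 All levels together

A large cell may contain arbitrarily many small ones, so Lemma 7 does not yet apply to all ladders. We use the following *thinness* property. The site chain or tip chain of a track of level less than $c$ meets at most $L+2$ cells in any row or column of the $c$-cell grid. Indeed, such a row or column meets the cell of at most one ladder of the track, and Lemma 3 bounds the slopes within that ladder.

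**Lemma 8** *For all $c\in\{1,\dots,q+1\}$ and $N$ there is $w=w(c,N,q,\varepsilon)$ with the following property. Let $\mathcal S$ be a family of at most $N$ tracks of levels less than $c$. Every finite set $Y$ has a $w$-sweep that separates $\mathcal S$, for the rungs of $\mathcal S$ together with all rungs and cells of levels at least $c$.*

**Proof.** We use downward induction on $c$. The case $c=q+1$ is Lemma 7. In this proof, bounded quantities may also depend on $N$.

*Adding tracks.* A $c$-cell is *$\kappa$-touched* if it contains an endpoint of a class $\kappa$ track of $\mathcal S$. List the $c$-cells met by one site chain or tip chain, in order. By thinness, two cells at least $L+2$ places apart share no row or column.

The $\kappa$-touched cells can therefore be partitioned into boundedly many sequences, each strictly ordered as required for a class $\kappa$ track. A cell has at most $4L^4$ ladders of level $c$. So the class $\kappa$ ladders of level $c$ in the $\kappa$-touched cells form boundedly many tracks. Add these to $\mathcal S$, for $\kappa=1,2$, obtaining $\mathcal S'$.

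We apply the induction hypothesis for $c+1$ in two ways.

- Let $\Sigma$ be a sweep for the family $\mathcal S'$. Its ground set is $Y$ together with the lower left corners of the $c$-cells that meet $Y$.
- For each such cell $Q$, let $\Sigma_Q$ be a sweep of $Y\cap Q$ for the family consisting of $\mathcal S$ and the level $c$ ladders of $Q$. Let $\Omega_Q$ be its separating prefix.

*Islands.* Define the *island* of $Q$ as

$$Y_Q=\begin{cases}Y\cap Q&\text{if $Q$ is untouched,}\\ (Y\cap Q)\setminus\Omega_Q&\text{if $Q$ is only 1-touched,}\\ \Omega_Q&\text{if $Q$ is only 2-touched,}\\ \emptyset&\text{if $Q$ is touched by both classes.}\end{cases}$$

The separation property gives two facts.

(a) An island contains boundedly many endpoints of $\mathcal S'$, and none if its cell is untouched.

(b) Consider the level $c$ ladders of $Q$ that are not in $\mathcal S'$. All but boundedly many of their endpoints in $Y$ belong to $Y_Q$.

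*The ordering.* Run through $\Sigma$, listing each point of $Y$ that belongs to no island. Immediately after reaching the corner of $Q$, list $Y_Q$ in the order $\Sigma_Q$.

A prefix $P$ of the new ordering corresponds to a prefix $P'$ of $\Sigma$, with at most one island unfinished. Let $B$ be a Boolean combination of boundedly many axis-parallel half-planes that cuts out $P'$.

Call a $c$-cell *exceptional* if its island is the unfinished one, or if it is touched and meets a boundary line of these half-planes. By thinness, there are boundedly many exceptional cells.

*Complexity.* For any other cell $Q$, the set $Y\cap Q$ lies entirely in $P$ or entirely outside it, according to whether the corner of $Q$ is in $B$. For untouched cells this holds by construction. For touched cells it holds because $Q$ is entirely inside or outside $B$.

The union of the cells whose corners lie in $B$ is obtained by rounding the half-planes of $B$ to grid lines. Within an exceptional cell, $P$ is a Boolean combination of $P'$, $\Omega_Q$ and a prefix $P_Q$ of $\Sigma_Q$. Hence $P$ has bounded complexity.

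*Split objects.* Only exceptional $c$-cells are split. There are three other kinds of object to consider.

1. A split rung or cell of level greater than $c$ lies in an exceptional cell $Q$. It must be split by one of $P'$, $\Omega_Q$ and $P_Q$.
2. A split rung of level $c$ that is not in $\mathcal S'$ also lies in an exceptional cell $Q$. By (b), with boundedly many exceptions it is split by $P_Q$.
3. The sets $P$ and $P'\cap Y$ differ only in islands of untouched or exceptional cells. By (a), they differ on boundedly many endpoints of $\mathcal S'$. With boundedly many exceptions, a rung of $\mathcal S'$ split by $P$ is thus split by $P'$.

All three counts are bounded. Finally, item 3 applied to the separating prefix of $\Sigma$ shows that the new ordering separates $\mathcal S$. ■

### 4.3 Proof of Theorem 4

Apply Lemma 8 with $c=1$, $\mathcal S=\emptyset$ and $Y=V$. Each prefix $P$ has bounded complexity and splits boundedly many rungs and cells. We must show that $A_c(P)$ is $w$-simple for a bounded $w$.

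A site serves centers for criterion $c$ only in its own $c$-cell. So only the anchors and ladders of split cells contribute to $A_c(P)$, and their number is bounded. An anchor contributes the intersection of a cell, a disk, and either $P$ or its complement.

Consider a ladder, say of class 1. The lines defining $P$ partition the plane into boundedly many products of intervals, possibly degenerate. Each product $R$ lies entirely inside or outside the region that cuts out $P$. Let $X$ be the set of indices $i$ for which $a_i$ is on the opposite side from $R$. Within $R$, the ladder contributes

$$R\cap\bigcup_{i\in X}Z_i. \tag{4}$$

Call an index $k$ *low* if no point of $R$ is $\prec z_k$, and *high* if no point $v\in R$ satisfies $z_k\prec v$. By (2), if $k$ is low then $R\cap Z_i\subseteq Z_k$ for all $i<k$. If $k$ is high, the same holds for all $i>k$. In (4) we therefore need only the largest low index of $X$, its smallest high index, and its indices that are neither low nor high.

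For an index $k$ of the last kind, $z_k$ lies between two points of $R$ under $\prec$. Thus $z_k\in R$, and the rung $e_k$ is split by $P$. There are boundedly many such indices.

Each $Z_k$ is cut out by a window and a disk. Hence (4), and therefore $A_c(P)$, is cut out by a Boolean combination of boundedly many half-planes and disks. The plan of Section 3.2 has bounded width. ■

## 5 Conclusion

In the Euclidean plane, the number of modes decides whether the *MM-CLP* has an approximation scheme. There is a PTAS for every fixed number of modes, and there is none for an unbounded number unless $\mathcal P=\mathcal{NP}$. Competition for sites defeats every bounded exchange neighborhood, but a dynamic program over simple regions overcomes it, even for objectives that are not submodular.

The exponent of the running time grows very quickly with $q$ and $1/\varepsilon$, and we make no claim of practical efficiency. The proof uses Euclidean distances, a fixed number of distinct radii, and the assumption that every site can host any single mode. Whether a PTAS exists on planar road networks, or with an arbitrary radius at each demand center, is left open.
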